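# Sybil-proof cost sharing for submodular costs: a logarithmic approximation with a small expected deficit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazorra showed that deterministic Sybil-proof mechanisms for one excludable public good lose a factor $\Omega(n)$ in social cost, under standard axioms. He left open randomization, general cost functions and combinatorial demands. We treat the three together, for risk-neutral single-minded agents whose bundles and values are both private.

For every monotone submodular cost function we construct an anonymous, ex-post individually rational, randomized mechanism in which one truthful bid is a dominant strategy, however many identities an agent can create. For any $\varepsilon\in(0,1/2]$, its expected deficit is at most $\varepsilon$ times the optimal social cost. Given an upper bound $N$ on the number of agents, it is $O(\log N\log(1/\varepsilon))$-approximate. For fixed $\varepsilon\le 1/4$ this is optimal up to a constant, even without Sybils. If no bound is known, the ratio for $n$ agents is $O(\log n\,(\log\log n)^2\log(1/\varepsilon))$.

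We also show that the Shapley value mechanism is not Sybil welfare invariant for concave costs, contrary to an earlier claim. In undominated strategies it can lose a factor $\Omega(\sqrt n)$.

**Keywords**: Permissionless mechanism design, Cost sharing, Sybil-proof, Submodular costs

## 1 Introduction

Consider a protocol that sells access to shared infrastructure, such as data feeds, storage, or the links of a multicast tree. Each user needs some combination of these goods, and users are cheaper to serve together than separately. With verified identities and known demands, the Shapley value mechanism handles every submodular cost. It is truthful, balances the budget, and approximates the social cost within the harmonic number $\mathcal H_n$ [2, 3].

Now let identities be free. A user can post fake bids to keep marginal users in the pool, split her bundle among several names, or subsidize a good she does not want. Mazorra [1] showed that this is costly even for one good. Every deterministic, anonymous, individually rational, upper semicontinuous, truthful and Sybil-proof mechanism is $\Omega(n)$-approximate, with or without a budget constraint. His remedy was to keep the Shapley value mechanism and let agents play undominated Sybil strategies. This leaves two questions.

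1. Does that remedy work when the cost depends on the number of users?
2. Can a Sybil-proof mechanism match the logarithmic guarantee of the classical theory on the whole class of submodular costs?

Our contributions are as follows.

- The first answer is no. For a concave cost, undominated strategies can raise the social cost of the Shapley value mechanism by a factor $\Omega(\sqrt n)$ (Theorem 3.1). This refutes Theorem 4.4 of [1].
- The second answer is yes for risk-neutral single-minded agents, if we allow randomization and a small expected deficit (Theorem 4.2). An agent may use any finite number of identities, request arbitrary bundles, and combine what they receive. With a known bound $N$ on the number of agents, the ratio is $O(\log N\log(1/\varepsilon))$ and the expected deficit is at most $\varepsilon\,\mathrm{OPT}$. The incentive guarantee is exact and does not depend on that bound being correct.
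- The dependence on $N$ is optimal for $\varepsilon\le1/4$ (Proposition 4.11).

The idea is to sell openly the influence that Sybils would provide. Each bid counts toward the funding of the goods with a discounted weight. A single identity may buy the weight it needs to be served, at a fixed rate. We arrange that any fake identity which helps its owner is served with at least one eighth of her probability of success, and then pays for at least eight times its counted weight. So Sybils are never cheaper than a direct purchase.

The deficit bound is additive. When values are far below costs, the mechanism may serve agents with a small probability at a loss. It may also run a surplus, and our approximation bound holds even if all payments are counted as waste. We make no claim about running time.

### 1.1 Organization of the paper

Section 2 gives the model. Section 3 presents the counterexample for the Shapley value mechanism. Section 4 defines and analyzes the new mechanism, and Section 5 lists open problems. The appendix contains the notation and two deferred proofs.

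### 1.2 Related work

Moulin and Shenker [2] developed the theory of submodular cost sharing, and Roughgarden and Sundararajan [3] introduced the social cost objective. Dobzinski et al. [4] proved a logarithmic lower bound that covers randomized mechanisms. Combinatorial cost sharing is studied in [5, 6]. All of these works assume one identity per agent.

False-name bids were analyzed for auctions by Yokoo et al. [7]; see [8, 9] for recent results. Penna et al. [10] study cost sharing when users choose their pseudonyms strategically. The closest works are [1] and [11]. The Sybil-proof mechanism of [1] is $(n+1)/2$-approximate, for one good of constant cost. The conclusion of [1] poses the three extensions considered here.

We borrow several ingredients.

- Our smoothed cost is a multilinear extension [12]. Dobzinski and Ovadia [5] also optimize against a smoothed cost, the Hart–Mas-Colell potential.
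- Our price for sure service is an egalitarian share in the sense of Dutta and Ray [13].
- Our merging argument is related to the resistance of core-selecting auctions to shills [14].
- Spreading prices over logarithmically many scales is a standard device, used for cost recovery in [15].
- Limiting the multiplicative influence of one participant follows McSherry and Talwar [16].
- We round with a common threshold, as in the Lovász extension [17].

## 2 Preliminaries

### 2.1 Goods, costs and agents

There is a finite set $M$ of goods. A *bundle* is a nonzero vector $D\in\mathbb Z_+^M$. The cost function $C:\mathbb Z_+^M\to\mathbb R_+$ is nondecreasing and has $C(0)=0$. It is *submodular* in the sense that
$$C(Y+D)-C(Y)\ \ge\ C(Y'+D)-C(Y')\qquad\text{whenever }Y\le Y'.$$
Any monotone submodular function of the set of goods produced has this form. So does any nondecreasing concave function of the number of users of one good. Sums of such functions are also allowed.

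Agents are risk neutral, quasilinear and *single-minded*. Agent $i\in[n]$ has a private type $(D_i,v_i)$. She obtains value $v_i\geq 0$ if she receives at least $D_i$, and zero otherwise.

For a finite set $S$ of identities with bundles $D_l$, write $C(S)=C(\sum_{l\in S}D_l)$. This is a monotone submodular set function. The *social cost* of serving $S\subseteq[n]$ is
$$\pi(S)=C(S)+\sum_{i\notin S}v_i,\qquad \mathrm{OPT}=\min_S\pi(S).$$

For a set function $F$, put $F(T\mid S)=F(S\cup T)-F(S)$. For a vector $z$, put $z(S)=\sum_{l\in S}z_l$, and let $z\wedge t$ have entries $\min\{z_l,t\}$.

### 2.2 Mechanisms and Sybil strategies

Each identity $l$ submits a sealed, binding report $(D_l,b_l)$ with $b_l\ge0$. A *profile* is a finite set of identities with reports. A mechanism chooses a random set $X$ of identities, gives them their bundles, and charges payments.

- It is *anonymous* if it does not depend on the names of the identities.
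- It is *ex-post individually rational* if unserved identities pay nothing and served identities pay between zero and their bid.
- Its *expected deficit* is $\mathbb E[C(X)]$ minus its expected revenue.
- It is *$\alpha$-approximate* if $\mathbb E[\pi(X)]\le\alpha\,\mathrm{OPT}$ under truthful reports.

An agent of type $(D,v)$ may submit any finite set $J$ of identities. She pays all their charges, and obtains $v$ if $\sum_{l\in J\cap X}D_l\ge D$. The mechanism is *Sybil-proof* if the single report $(D,v)$ maximizes her expected utility against every profile of other identities. This includes truthfulness in both the bundle and the value.

### 2.3 Efficient sets

Let $F$ be a monotone submodular function on the subsets of $Q$, with $F(\emptyset)=0$, and let $z\in\mathbb R_+^Q$ be weights. The *efficient set* is the largest minimizer of $F(S)-z(S)$. Call $S$ *self-supporting* if $z(T)\ge F(T\mid S\setminus T)$ for all $T\subseteq S$. The following standard facts are proved in the appendix.

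**Lemma 2.1.**

(a) The efficient set exists, is self-supporting, and contains every self-supporting set. Hence it can only grow when weights rise, when identities are added, or when $F$ is multiplied by a number in $(0,1]$.

(b) Raising the weights of its members leaves the efficient set unchanged.

## 3 Limits of the Shapley value mechanism

In this section there is one good, and serving $m$ users costs $f(m)$, where $f$ is nondecreasing and concave. Put $p_m=f(m)/m$. The Shapley value mechanism finds the largest $m$ such that $m$ bids are at least $p_m$, and serves those bids at price $p_m$.

A Sybil strategy is a finite list of bids. It is *undominated* if no other list is always at least as good and sometimes strictly better. *Sybil welfare invariance* [1, Definition 4.1] requires every profile of undominated strategies to have social cost at most that of the truthful outcome. As in [1], the social cost counts only real users.

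**Theorem 3.1.** For every integer $q\ge3$ there is an instance with a nondecreasing concave cost and $n=q^2+q+1$ agents such that the truthful outcome has social cost at most $7/2$, while some profile of undominated strategies has social cost at least $q+1\ge\sqrt n$.

Set $f(0)=0$ and $f(m)=1+\min\{m,q^2\}/q$ for $m\ge1$. The prices $p_m$ are strictly decreasing. Let
$$m_0=q^2(q+2),\qquad p=p_{m_0}=\frac{q+1}{q^2(q+2)}.$$
There are two groups of agents.

- There are $q+1$ *high* agents of value $2$. Each submits the $q^2$ bids $(2,p,\dots,p)$.
- There are $q^2$ *low* agents of value $v\in(p_{m_0},p_{m_0-1})$. Each submits the single bid $v$. Note that $v<1/q^2$.

**Lemma 3.2.** Both strategies are undominated.

The proof is in the appendix.

*Proof of Theorem 3.1.* Under truthful bidding there are $n<m_0$ bids, so exactly the high agents are served. The social cost is $f(q+1)+q^2v\le7/2$. Under the strategies above there are $m_0$ bids, all at least $p$. Everyone is served, and the social cost is $f(n)=q+1$. ∎

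The proof of Theorem 4.4 in [1] uses the inequality $v_i\ge f(|S|)/|S|$, where $S$ is the set of real agents served. But the price is set by the number of served identities, and the low agents violate this inequality. Our example does not contradict the claim for constant costs, and we do not assert that it is a Nash equilibrium.

## 4 A Sybil-proof mechanism for submodular costs

### 4.1 The mechanism

There are two parameters: an integer $k\ge2$, which controls the deficit, and a discount function.

**Definition 4.1.** A *discount function* is a continuous nondecreasing map $\eta:(0,\infty)\to(0,1)$ such that $\eta(s)/s$ is nonincreasing and $\int_0^1\eta(s)\,ds/s\le\ln2$.

Define
$$h(s)=\exp\Big(\int_1^s\eta(t)\frac{dt}{t}\Big)\quad(s\ge0),\qquad \kappa(y)=\min\{s\ge0:h(s)\ge y\}\quad(0\le y\le1).$$
The function $h$ is continuous and strictly increasing, with $h(0)\ge1/2$ and $h(1)=1$. So $\kappa$ is continuous and nondecreasing, vanishes on $[0,1/2]$, and has $\kappa(1)=1$.

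**Counted weights.** A report $(D,b)$ with $C(D)>0$ has *counted weight*
$$\beta=\tfrac18\sup\{t>0:\ 64t\le b\,\eta(t/C(D))\}.\tag{1}$$
We set $\beta=0$ if this set is empty or if $C(D)=0$. When $\beta>0$, the set in (1) is the interval $(0,8\beta]$.

**Smoothed cost.** Let $S^*$ keep each identity of $S$ independently with probability $1/k$, and put
$$P(S)=k\,\mathbb E[C(S^*)].$$
This function is monotone and submodular, and $P(\{l\})=C(D_l)$. For a *level* $u\in(0,1]$, let $\mathcal E_u(Q,z)$ be the efficient set of $Q$ for the function $u^{1/k}P$ and weights $z$.

**Gaps.** Let $d\notin Q$ be an identity with bundle $D$. Its *gap* at level $u$ is
$$g_u(D;Q,z)=\min_{S\subseteq Q}\big\{u^{1/k}P(S+d)-z(S)\big\}-\min_{S\subseteq Q}\big\{u^{1/k}P(S)-z(S)\big\}.\tag{2}$$
The gap is continuous in $(u,z)$ and lies in $[0,u^{1/k}C(D)]$. Comparing the best sets with and without $d$ gives
$$d\in\mathcal E_u(Q+d,z)\iff z_d\ge g_u(D;Q,z).\tag{3}$$
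By Lemma 2.1, the gap is therefore nondecreasing in $u$ and nonincreasing in $z$.

**Menus.** Fix a bundle $D$ and a profile $Q$ with counted weights $\beta$. Write $g_u=g_u(D;Q,\beta)$, and define the *share*
$$\phi=\min\{t\ge0:\ t\ge g_1(D;Q,\beta\wedge t)\}.$$
Then $g_1\le\phi\le C(D)$. The *required weight* for a service probability $x\in(0,1]$ is
$$W(x;D,Q)=\max\Big\{\kappa(x)\,\phi,\ \max_{x\le u\le1}\kappa(x/u)\,g_u\Big\},\tag{4}$$
and $W(0)=0$. From the properties of $\kappa$ and $g_u$ we get
$$W(1)=\phi,\qquad W(u/2)\le g_u\le W(u)\quad(0<u\le1).\tag{5}$$
Thus $W$ is continuous on $[0,1]$. It is also nondecreasing. Indeed, when $x$ rises to $x'$, the terms that remain in (4) do not decrease, and those that disappear are at most $g_{x'}$.

> **Weight-purchase mechanism**
>
> **Input**: A profile $R$ of reports $(D_l,b_l)$.
>
> 1. Compute the counted weights $\beta_l$.
> 2. For each $l$, let $W_l(x)=W(x;D_l,R-l)$. Let $x_l$ be the largest maximizer of $x\,(b_l-32W_l(x))$ on $[0,1]$, and put $w_l=W_l(x_l)$.
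> 3. Draw one number $r$ uniformly from $(0,1]$.
> 4. Serve $X_r=\{l:x_l\ge r\}$, and charge each served identity $32w_l$.

**Theorem 4.2.** Let $C$ be monotone and submodular, and let agents be risk neutral and single-minded. For every integer $k\ge2$ and every discount function $\eta$, the weight-purchase mechanism is anonymous, ex-post individually rational and Sybil-proof. For $n$ truthful agents,
$$\mathbb E[\pi(X_r)]+\mathbb E[\text{revenue}]\le\frac{550\,k}{\eta(1/n)}\,\mathrm{OPT},\qquad \text{expected deficit}\le k\,4^{1-k}\,\mathrm{OPT}.$$

**Corollary 4.3.** In the same setting, for each $\varepsilon\in(0,1/2]$, the expected deficit can be made at most $\varepsilon\,\mathrm{OPT}$ with either of the following approximation ratios:

(a) $O(\log N\log(1/\varepsilon))$ for all $n\le N$, where $N\ge2$ is given to the mechanism;

(b) $O(\log n\,(\log\log n)^2\log(1/\varepsilon))$, with no information about $n$.

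*Proof.* Take $k=1+\lceil\log_2(1/\varepsilon)\rceil$, so that $k4^{1-k}\le2^{1-k}\le\varepsilon$. For (a), use
$$\eta(s)=\frac{\min\{1,Ns\}}{2(1+\ln N)}.$$
For (b), use $\eta(s)=1/(2\tau\ln^2\tau)$, where $\tau=3+\max\{0,\ln(1/s)\}$. The integrals in Definition 4.1 equal $1/2$ and $1/(2\ln3)$ respectively. In (b), $\eta(s)/s$ is nonincreasing because $e^\tau/(\tau\ln^2\tau)$ increases for $\tau\ge3$. ∎

Anonymity is immediate. Since $x=0$ is always available, $32w_l\le b_l$, which gives individual rationality. We prove the remaining claims in Propositions 4.8–4.10. Throughout, $g_u^l$ and $\phi_l$ denote the gap and share of $l$ against $R-l$.

### 4.2 Who is served and what they pay

Part (c) of the next lemma is the reason for smoothing the cost. Whatever weight one identity buys, it lowers the level that the others need by at most a factor of four.

**Lemma 4.4.**

(a) $C(S)\le P(S)\le k\,C(S)$.

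(b) Let $d$ be a new identity with bundle $D$. If $H$ is disjoint from $S$ and $\sum_{l\in H}D_l\ge D$, then $P(S+d)\le P(S\cup H)$.

(c) Every minimizer $S$ in the first minimum of (2) is contained in $\mathcal E_{u/4}(Q,z)$.

*Proof.* For $l\notin S$ we have $P(l\mid S)=\mathbb E[C(l\mid S^*)]$. Add the members of a set $H$ disjoint from $S$ one at a time. Submodularity of $C$ gives
$$P(H\mid S)\ge\mathbb E[C(H\mid S^*)].$$
With $S=\emptyset$ this is the lower bound in (a), and the upper bound follows from monotonicity. In (b), the right side is at least $\mathbb E[C(d\mid S^*)]=P(d\mid S)$.

For (c), let $T\subseteq S$. Removing $T$ does not improve the minimum. Also, $d$ is absent from the sample with probability $1-1/k$. Hence
$$z(T)\ge u^{1/k}P\big(T\mid(S\setminus T)+d\big)\ge(1-1/k)\,u^{1/k}P(T\mid S\setminus T).$$
Since $(1-1/k)^k\ge1/4$, the set $S$ is self-supporting at level $u/4$. ∎

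Next we show that identities pay for their counted weight.

**Lemma 4.5.** In every profile $R$:

(a) if $x_l<1$, then $w_l\ge8\beta_l$;

(b) if $l\in\mathcal E_u(R,\beta)$, then $x_l\ge u/2$.

*Proof.* We drop the index $l$.

(a) Suppose $x<1$ and $w<8\beta$. Then $b>0$ and $c:=C(D)>0$. Since $W$ tends to zero at zero, small probabilities give positive utility, so $x>0$. Choose $w'\in(w,8\beta]$ close enough to $w$ that
$$x':=x\,\frac{h(w'/c)}{h(w/c)}\le1.$$

We claim that $W(x')\le w'$. Each term of $W(x')$ has the form $\kappa(x'/u)g$, with $u\ge x'$ and $0\le g\le c$. We may assume $g>0$. The corresponding term of $W(x)$ is at most $w$, which means $x/u\le h(w/g)$. Since $\eta$ is nondecreasing,
$$\frac{h(w'/g)}{h(w/g)}=\exp\int_w^{w'}\eta(t/g)\frac{dt}t\ \ge\ \exp\int_w^{w'}\eta(t/c)\frac{dt}t=\frac{x'}x.$$
So $x'/u\le h(w'/g)$, that is, $\kappa(x'/u)g\le w'$. This proves the claim.

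For $t\in(0,8\beta]$, (1) gives $64t\le b\,\eta(t/c)<b$. Therefore
$$\frac{d}{dt}\ln\big[h(t/c)(b-32t)\big]=\frac{\eta(t/c)}t-\frac{32}{b-32t}>\frac{\eta(t/c)}t-\frac{64}b\ge0.$$
It follows that $x'(b-32W(x'))\ge x'(b-32w')>x(b-32w)$, contradicting the choice of $x$.

(b) By (3) and (5), $W(u/2)\le g_u\le\beta$. If $x<u/2$, then (a) gives $8\beta\le w\le W(u/2)\le\beta$, so $W(u/2)=0$. Then $u/2$ is at least as good as $x$, although $x$ is the largest maximizer. ∎

Each menu is computed from the counted weights of the other identities. An identity that is served surely may purchase less than its counted weight. The next lemma shows that the purchases are nevertheless sufficient jointly.

**Lemma 4.6.** Let $H\subseteq R$, and let $z$ be weights with $z=\beta$ outside $H$.

(a) If $\phi_l\le z_l\le t$ for all $l\in H$, then $H\subseteq\mathcal E_1(R,z\wedge t)$.

(b) If $z_l\ge\max\{w_l,g_u^l\}$ for all $l\in H$, then $H\subseteq\mathcal E_u(R,z)$.

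*Proof.* (a) Let $E=\mathcal E_1(R,z\wedge t)$. Suppose $H\not\subseteq E$, and take $l\in H\setminus E$ with the smallest share. Raise the weight of each $m\in E$ to at least $\beta_m$. By Lemma 2.1(b), this does not change $E$.

Now every $m\ne l$ has weight at least $\min\{\beta_m,\phi_l\}$. This is clear for $m\in E$. For $m\in H\setminus E$ it follows from $z_m\ge\phi_m\ge\phi_l$, and for $m\notin H$ it follows from $t\ge\phi_l$. The weight of $l$ is at least $\phi_l\ge g_1(D_l;R-l,\beta\wedge\phi_l)$. So (3) gives $l\in E$, a contradiction.

(b) Let $H_1=\{l\in H:x_l=1\}$. On $H_1$ we have $z_l\ge w_l=\phi_l$. Outside $H_1$ we have $z\ge\beta$, by Lemma 4.5(a). Applying (a) to $H_1$ with a large $t$, and then Lemma 2.1(a), gives $H_1\subseteq\mathcal E_u(R,z)$.

Raise the weights on $H_1$ to at least $\beta$, which does not change this set. Now all weights are at least $\beta$, and each $l\in H$ has weight at least $g_u^l$. The claim follows from (3). ∎

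### 4.3 Sybil-proofness

In the next lemma, $H$ stands for the identities that supply an agent's bundle and $B$ for her remaining identities.

**Lemma 4.7.** Let the profile $R$ be partitioned into $Q$, $B$ and $H$, with $\sum_{l\in H}D_l\ge D$. Let $z\le\beta$ on $Q\cup B$, and suppose that $H\subseteq\mathcal E_u(R,z)$. Then
$$g_u(D;Q,z)\le z(H)+\beta\big(\{l\in B:x_l\ge u/8\}\big).$$

*Proof.* Put $\theta=u^{1/k}$, and write $\mathcal E_u(R,z)=S\cup H$ with $S\subseteq Q\cup B$. By Lemma 4.4(b) and efficiency,
$$\theta P(S+d)-z(S)-z(H)\le\theta P(S\cup H)-z(S\cup H)\le\min_{S'\subseteq Q}\{\theta P(S')-z(S')\}.$$

Let $T$ minimize $\theta P(T+d)-z(T)$ over the subsets of $Q\cup B$. Then
$$\theta P((T\cap Q)+d)-z(T\cap Q)\le\theta P(S+d)-z(S)+z(T\cap B).$$
Together these inequalities give $g_u(D;Q,z)\le z(H)+z(T\cap B)$.

By Lemma 4.4(c), $T\subseteq\mathcal E_{u/4}(Q\cup B,z)\subseteq\mathcal E_{u/4}(R,\beta)$. So Lemma 4.5(b) gives $x_l\ge u/8$ for all $l\in T$. ∎

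**Proposition 4.8.** The mechanism is Sybil-proof.

*Proof.* Fix an agent of type $(D,v)$ and the other identities $Q$. Her truthful utility is
$$\max_{0\le x\le1}x\big(v-32W(x;D,Q)\big)\ge0.$$
Suppose she submits a set $J$ instead, and let $R=Q\cup J$. Let $x$ be the probability that she obtains $D$. If $x=0$, her utility is at most zero, so assume $x>0$.

The sets $X_r$ shrink as $r$ grows, so she obtains $D$ exactly when $r\le x$. Put
$$H=J\cap X_x,\qquad B=J\setminus H,\qquad B'=\{l\in B:x_l\ge x/8\},\qquad\omega=w(H)+\beta(B').$$
The bundles of $H$ add up to at least $D$. Every $l\in B$ has $x_l<1$, and hence $w_l\ge8\beta_l$. Her expected payment is therefore at least
$$32\Big(x\,w(H)+\frac x8\cdot8\beta(B')\Big)=32\,x\,\omega.$$

It remains to prove $W(x;D,Q)\le\omega$, since then a single truthful report does at least as well. We bound each term of (4). Note that $w_l\ge W_l(x)$ for every $l\in H$.

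*Gap terms.* Let $u\in[x,1]$, and suppose $s=\kappa(x/u)>0$. Put $z_l=w_l/s$ on $H$, and $z=\beta$ elsewhere. For $l\in H$ we have $z_l\ge w_l$, and (4) gives $z_l\ge g_u^l$. By Lemma 4.6(b), $H\subseteq\mathcal E_u(R,z)$. Since $u\ge x$, Lemma 4.7 gives
$$g_u(D;Q,\beta)\le w(H)/s+\beta(B')\le\omega/s.$$

*Share term.* Suppose $s=\kappa(x)>0$. Put $z_l=w_l/s$ on $H$, $z=\beta$ elsewhere, and $t=\omega/s$. For $l\in H$ we have $z_l\le t$, and (4) gives $z_l\ge\phi_l$. By Lemma 4.6(a), $H\subseteq\mathcal E_1(R,z\wedge t)$. Lemma 4.7 gives
$$g_1(D;Q,\beta\wedge t)\le w(H)/s+\beta(B')\le t.$$
So the share of $D$ against $Q$ is at most $\omega/s$.

Every term of (4) is thus at most $\omega$. ∎

### 4.4 Social cost and deficit

Let $R=[n]$ be a truthful profile. Fix an optimal set $O$ and put $V=\sum_{i\notin O}v_i$, so that $\mathrm{OPT}=C(O)+V$.

We first bound the cost for each value of $r$. Put $z=w$ on $X_r$ and $z=\beta$ elsewhere. For $i\in X_r$, (5) gives $w_i\ge g_r^i$. So Lemma 4.6(b) shows that $X_r\subseteq E:=\mathcal E_r(R,z)$. By Lemma 4.5(a), $z_i\le w_i\le v_i/32$ for all $i$. Since $E$ is self-supporting, $r^{1/k}P(E\setminus O\mid E\cap O)\le V/32$. Hence
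$$C(X_r)\le P(E)\le k\,C(O)+r^{-1/k}\,V/32.\tag{6}$$

**Proposition 4.9.** The expected social cost plus the expected revenue is at most $550k\,\mathrm{OPT}/\eta(1/n)$.

*Proof.* Let $y_i=\min\{\beta_i,\phi_i\}$. We claim that
$$y(O)\le P(O)\le k\,C(O).\tag{7}$$
If the first inequality fails, take an inclusion-minimal minimizer $S$ of $P(S)-y(S)$ over the subsets of $O$. Then $S\ne\emptyset$, and $y(T)>P(T\mid S\setminus T)$ for every nonempty $T\subseteq S$.

Let $i\in S$ have the largest $y_i$, which is positive. For $t$ slightly below $y_i$, the set $S$ is still self-supporting at level $1$ under $y\wedge t$, and hence under $\beta\wedge t$. Since $i$ has weight $t$, (3) gives $t\ge g_1(D_i;R-i,\beta\wedge t)$. So $\phi_i\le t<y_i$, a contradiction. This proves (7).

Let $\ell_i=(1-x_i)v_i+32x_iw_i$ be the expected lost value plus the expected payment of agent $i$. Comparing with the choices $x=0$ and $x=1$ gives $\ell_i\le\min\{v_i,32\phi_i\}$. For $i\in O$ we show that
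$$\ell_i\le\frac{64}{\eta(1/n)}\Big(8y_i+\frac{C(O)}n\Big).\tag{8}$$
If $\phi_i\le\beta_i$, then $\ell_i\le32y_i$, which suffices. Otherwise $y_i=\beta_i$ and $C(D_i)>0$. By (1), every $t>\max\{8\beta_i,C(D_i)/n\}$ satisfies
$$64t>v_i\,\eta(t/C(D_i))\ge v_i\,\eta(1/n).$$
Since $C(D_i)\le C(O)$, this gives (8).

Integrating (6) gives $\mathbb E[C(X_r)]\le kC(O)+V/16$. With (7) and (8), the quantity to be bounded is
$$\mathbb E[C(X_r)]+\sum_i\ell_i\le\Big(k+\frac{64(8k+1)}{\eta(1/n)}\Big)C(O)+\frac{17}{16}V\le\frac{550k}{\eta(1/n)}\mathrm{OPT}.\qquad∎$$

**Proposition 4.10.** The expected deficit is at most $k4^{1-k}\,\mathrm{OPT}$.

*Proof.* Fix $r$, and let $T=\mathcal E_{r/4}(R,\beta)$. By Lemma 4.5(b), $T\subseteq X_{r/8}$.

Let $z_i=\min\{\beta_i,w_i\}$ and $H=\{i:\beta_i>w_i\}$. Each $i\in H$ has $x_i=1$, so $z_i=w_i=\phi_i\ge g_{r/4}^i$. Lemma 4.6(b) gives $H\subseteq\mathcal E_{r/4}(R,z)$. By Lemma 2.1(b), this set equals $T$. Therefore
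$$(r/4)^{1/k}P(T)\le z(T)\le w(T).$$

Now let $i\in X_r\setminus T$, and let $S$ attain the first minimum in the definition of $g_r^i$. By Lemma 4.4(c), $S\subseteq T$. Hence
$$w_i\ge g_r^i\ge r^{1/k}P(i\mid S)\ge r^{1/k}P(i\mid T).$$
Combining the two estimates,
$$C(X_r)\le P(T)+\sum_{i\in X_r\setminus T}P(i\mid T)\le(4/r)^{1/k}\,w(X_{r/8}).$$

Put $r_0=4^{1-k}$. For $r\ge r_0$ we have $(4/r)^{1/k}\le4$, so
$$\int_{r_0}^1C(X_r)\,dr\le4\int_0^1w(X_{r/8})\,dr\le32\sum_ix_iw_i.$$
The right side is the expected revenue. By (6), the remaining cost is
$$\int_0^{r_0}C(X_r)\,dr\le k\,r_0\,C(O)+r_0V/4\le k\,r_0\,\mathrm{OPT}.\qquad∎$$

This completes the proof of Theorem 4.2.

### 4.5 Optimality of the logarithm

The equal-revenue argument of Dobzinski et al. [4] still works when a deficit is allowed. We include it for completeness.

**Proposition 4.11.** Consider one good of cost $1$ and $n\ge e^6$ agents. Any individually rational mechanism that is truthful in expectation, and has expected deficit at most $\mathrm{OPT}/4$, has approximation ratio at least $(\ln n)/32$.

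*Proof.* Let $a=1/(4n)$. Draw independent values in $[a,na]$ with $\Pr[v_i\ge t]=a/t$. Against a single risk-neutral buyer, no truthful, individually rational mechanism earns more than the best posted price [18]. So the expected revenue is at most $na=1/4$. Since $\mathrm{OPT}\le1$, the good is built with probability at most $1/2$.

The total value has mean $(1+\ln n)/4$ and variance at most $1/8$. By Chebyshev's inequality, it is below $(\ln n)/8$ with probability at most $8/\ln^2n\le1/4$. So, with probability at least $1/4$, nobody is served and value at least $(\ln n)/8$ is lost. ∎

## 5 Conclusion

For submodular costs and risk-neutral single-minded agents, free identities do not change the optimal order of approximation. With randomization, a known bound $N$ on the population, and an expected deficit of a small fixed fraction of $\mathrm{OPT}$, that order is $\Theta(\log N)$ with or without Sybils. The Shapley value mechanism does not achieve this in undominated strategies, even for concave costs.

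Three questions remain for this class of problems. The first is whether the deficit can be removed entirely for all submodular costs. The second is whether the $(\log\log n)^2$ factor is needed when the population is unknown. The third is whether the result extends to arbitrary valuations over bundles, or to subadditive costs.

## A Appendix

### A.1 Notation

| Symbol | Description |
|---|---|
| $C$, $P$ | Cost function and smoothed cost |
| $\eta$, $k$ | Discount function and smoothing parameter |
| $\beta_l$ | Counted weight, determined by the report of $l$ alone |
| $\mathcal E_u$ | Efficient set for $u^{1/k}P$ |
| $g_u^l$, $\phi_l$ | Gap and share of $l$ against the other identities |
| $W_l(x)$ | Weight that $l$ must purchase to be served with probability $x$ |
| $x_l$, $w_l$ | Service probability and purchased weight of $l$ |
| $X_r$ | Identities served when the random draw is $r$ |

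### A.2 Proofs

**Proof of Lemma 2.1.** The minimizers of a submodular function are closed under union, so there is a largest minimizer $E$. Removing a subset of $E$ cannot lower the objective, so $E$ is self-supporting.

If $S$ is self-supporting and $T=S\setminus E$, then $F(T\mid E)\le F(T\mid S\cap E)\le z(T)$. So $E\cup S$ is also a minimizer, and $S\subseteq E$. Each change listed in (a) keeps self-supporting sets self-supporting, which completes (a).

For (b), raising weights inside $E$ lowers the objective of $E$ by at least as much as that of any other set. So $E$ remains a minimizer, and every new minimizer was a minimizer before. ∎

**Proof of Lemma 3.2.** Sort each list of bids in decreasing order and pad it with zeros. Let $s$ be one of the two strategies, so that the agent's value is $s_1$. Suppose $s'$ is at least as good as $s$ against every profile. We show that it is never strictly better.

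Call a bid *sure* if it is at least $p_1$. Such a bid is always served. If $a$ of the agent's identities and $t$ others are served, she pays
$$\mu_t(a)=\frac a{a+t}f(a+t).$$
For $t\ge1$, this is strictly increasing in $a$.

*Step 1: if $s_l\ge p_m$, then $s'_l\ge p_m$.*

Consider a high agent. With no other bids, $s$ obtains service for $f(1)<2$. Since $f(a)>f(1)$ for $a\ge2$, the list $s'$ must have exactly one identity served, so $s'_1\ge p_1$.

Against $m_0-q^2$ bids equal to $p$, the list $s$ obtains service for $q^2p<1$. So $s'$ must be served together with those bids, which takes $a\ge q^2$ of her identities. Since $\mu_t$ is strictly increasing, $a=q^2$. Hence $s'_{q^2}\ge p$.

Now consider a low agent. With no other bids, $s'$ cannot be served, because $f(1)>v$. Against $m_0-1$ sure bids, $s$ earns $v-p>0$. So $s'$ must have exactly one identity served, and $s'_1\ge p$. Finally, $v$ and $p$ accept the same prices $p_m$.

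*Step 2: the two strategies always give the same utility.*

By Step 1, against any profile, the mechanism serves at least as many identities in total under $s'$ as under $s$. If the two numbers are equal, so are the price, the other identities served, and her utility.

Suppose instead that $s'$ leads to more served identities against some profile, namely $a'$ of hers and $t$ others. Replace that profile by $t$ sure bids. Then $s'$ has at least $a'$ of her identities served, while $s$ has some number $a<a'$. Indeed, if $a\ge a'$, then in the original profile the $t$ other identities would have joined $a$ of hers at price $p_{a+t}\le p_{a'+t}$.

Step 1 showed that the two strategies serve equally many identities when there are no other bids, so $t\ge1$. If $a\ge1$, then $s'$ pays strictly more than $s$ for the same service. If $a=0$, then $s_1<p_{t+1}=\mu_t(1)$, so $s'$ earns negative utility while $s$ earns zero. Both cases contradict the assumption on $s'$. ∎
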